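\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\REV}{\texttt{REV}}

\begin{document}
\title{Patience Can Hurt: Hardness of Admission Prices in Serial Monopoly with Quasi-patient Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness of Admission Prices in Serial Monopoly}
\institute{}
\maketitle

\begin{abstract}
In the serial monopoly model of blockchain fees, each block leader posts the price that maximizes the revenue of its own block. Penna and Schneider~\cite{PS} let a fraction $\delta$ of the pending transactions survive each round. They bound the minimum admission price by a function that decreases in $\delta$, and show that a given bid above the serial price is admitted once the mean lifetime $1/(1-\delta)$ exceeds an explicit number $\Lambda$. We prove limits on how far such guarantees can be improved.

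First, more patience can raise the minimum admission price. For all $0<\delta<\delta'<1$, the worst-case factor by which it rises from $\delta$ to $\delta'$ is exactly $\delta'(1-\delta)/(\delta'-\delta)$. Second, with piecewise linear demand, the price dynamics can evaluate any Boolean circuit on an input encoded in the digits of $\delta$. A demand function with $O(n^2)$ pieces can therefore make the minimum admission price alternate $2^n-1$ times, by an arbitrarily large factor, as $\delta$ grows. Approximating this price is P-hard. For every fixed $\xi\in(0,1/2)$, it is NP-hard to tell whether the true lifetime threshold is at most $\Lambda^{\xi}$ or at least $\Lambda^{1-\xi}$. In this sense $\Lambda$ is essentially the best threshold computable in polynomial time, unless $\mathrm P=\mathrm{NP}$. The circuit constructions use numbers written in binary and values of $\delta$ exponentially close to $1$.

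\keywords{Blockchain \and Transaction Fee \and Serial Monopoly \and Hardness of Approximation}
\end{abstract}

\section{Introduction}
A blockchain needs a rule that decides which transactions enter a block and what they pay. Under a pay-your-bid rule, fees come from congestion, so they can vanish when blocks are large. The monopolistic pricing mechanism of Lavi et al.~\cite{LSZ} avoids this by letting the block leader choose one price for the whole block, even if some space then stays empty.

Transactions that bid below this price wait in the mempool and change the demand faced by later leaders. Nisan~\cite{Nisan} analyzed the resulting \emph{serial monopoly} for users who wait forever. Prices keep oscillating, but admission has a simple description: bids above an explicit \emph{serial price} are eventually included, and bids below it are not. For users who never wait, the dividing line is the static monopolist price.

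Penna and Schneider~\cite{PS} connected these cases through \emph{quasi-patient} users, of whom a fraction $\delta$ stays for another round. They gave upper and lower bounds on the dividing line, which they call the \emph{minimum admission price}. They also asked whether it can be computed analytically, and how it depends on $\delta$ for arbitrary demand. Their guarantees improve as $\delta$ grows, which suggests a single passage from the impatient regime to the patient one. This leads to two questions:
\begin{quote}
\emph{Does a bid that is admitted at one level of patience stay admitted when users become more patient? Can a better formula tell us from which level of patience onward a bid is safe?}
\end{quote}

\subsection{Our Contributions}
The first answer is no. The second is also no for formulas that can be evaluated in polynomial time, unless $\mathrm P=\mathrm{NP}$. We work in the model of~\cite{PS}, with ties broken toward the highest price.

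Section~\ref{sec:upper} determines how much harm patience can do.
\begin{itemize}
\item \emph{The exact cost of patience.} For all $0<\delta<\delta'<1$, raising patience from $\delta$ to $\delta'$ multiplies the minimum admission price by at most $\delta'(1-\delta)/(\delta'-\delta)$. No smaller factor works for all demand functions and block sizes (Theorem~\ref{thm:ratio}). In particular, the harm is unbounded near every $\delta\in(0,1)$.
\end{itemize}
Section~\ref{sec:lower} contains the main construction. It turns a Boolean circuit into a piecewise linear demand function. The leaders read an input from the digits of $\delta$ and evaluate the circuit, and the output decides whether low bids are admitted (Theorem~\ref{thm:circuit}). We obtain the following results.
\begin{itemize}
\item \emph{Exponentially many transitions.} With $O(n^2)$ linear pieces, the minimum admission price can alternate $2^n-1$ times between almost the serial price and an arbitrarily large multiple of it (Corollary~\ref{cor:phases}).
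\item \emph{Admission prices are hard to approximate.} At a given $\delta$, approximating the minimum admission price is P-hard. Approximating the best upper bound that is non-increasing in $\delta$ is NP-hard. Both statements hold for the factor $2^{\ell^{1-\xi}}$, where $\ell$ is the input length and $\xi\in(0,1)$ is fixed (Corollary~\ref{cor:hard}).
\item \emph{The known threshold is essentially the best computable one.} By~\cite{PS}, a bid above the serial price is admitted whenever $1/(1-\delta)$ exceeds an explicit number $\Lambda$. For fixed $\xi\in(0,1/2)$, it is NP-hard to tell whether $\Lambda$ can be lowered to $\Lambda^{\xi}$ or cannot be lowered below $\Lambda^{1-\xi}$ (Theorem~\ref{thm:threshold}).
\end{itemize}
In these three results numbers are written in binary, and $1-\delta$ is exponentially small. We make no hardness claim for a fixed $\delta$.

\subsection{Related Work}
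Roughgarden~\cite{Rou} sets out the mechanism design view of transaction fees. For EIP-1559, Leonardos et al.~\cite{Leo} exhibit chaotic fee dynamics, and Babaioff and Nisan~\cite{BN} prove welfare guarantees with patient bidders.

\paragraph*{Monopolistic pricing.} The closest works are~\cite{Nisan,PS}. Our Lemma~\ref{lem:excl} refines their argument that demand accumulating below the charged prices must eventually attract a leader. The tightness result of~\cite[Theorem~5]{PS} uses one family of demand functions and concerns whether prices ever leave the monopolist price. It leaves room for formulas that are far more accurate on other instances, and Theorem~\ref{thm:threshold} addresses those. We know of no earlier hardness result for serial monopoly.

\paragraph*{Pricing with waiting customers.} Price cycles driven by accumulating low-value buyers go back to Conlisk et al.~\cite{CGS}. Optimal policies of a single long-lived seller are computed in~\cite{BL,LC,Lobel}. The observation that a lowest price resets the market is standard in that literature, and we use it throughout. Yan and Varma~\cite{YV} show that finite patience makes the optimal control of a stochastic matching system NP-hard. In our setting every leader solves an easy problem, and the difficulty lies in predicting the outcome.

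\paragraph*{Circuit simulation.} The waiting times in our construction are iterated remainders, and Karloff and Ruzzo~\cite{KR} proved that evaluating these is P-complete. We do not use their reduction, since our moduli are produced by the dynamics and themselves store the bits. Letting each gate read its predecessor follows Okhotin~\cite{Okh}. We read digits by successive approximation, the usual method of analog-to-digital conversion.

\section{Model}\label{sec:model}
We recall the model of~\cite{PS}. It has a block size $s>0$ and a patience level $\delta\in[0,1)$.
\begin{itemize}
\item \emph{Daily demand}: In each round $t=1,2,\dots$, a mass $Q(p)$ of new transactions bids at least $p$. The function $Q$ is continuous, and it decreases strictly from $Q(0)>0$ until it reaches $0$ at a finite price.
\item \emph{Total demand}: The leader of round $t$ faces $D_t=Q+\delta Z_{t-1}$, where $Z_0=0$.
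\item \emph{Monopolist}: The price $p_t$ is the highest maximizer of $p\cdot\min(s,D_t(p))$. The quantity sold is $q_t=D_t(p_t)$, which is at most $s$ by continuity. The revenue is $\REV_t=p_tq_t$.
\item \emph{Pent-up demand}: The unserved demand is $Z_t=\max(D_t-q_t,0)$.
\end{itemize}
In computational statements, $Q$ is piecewise linear and is given by its breakpoints and its values there. All inputs are rationals in binary.

\paragraph*{Key quantities.} The \emph{monopolist price} is $p_{mon}=p_1$, with revenue $R=\REV_1$. The \emph{serial price} is $p_{ser}=R/s$. Since $D_t\ge Q$, we always have $\REV_t\ge R$ and hence $p_t\ge p_{ser}$. We write
\[
\lambda=\frac1{1-\delta},\qquad a(t)=1+\delta+\dots+\delta^{t-1}.
\]
Thus $\lambda$ is the mean lifetime of an unserved transaction, and $a(t)$ increases to $\lambda$.

The \emph{age} of a bid $z$ in round $t$ is $\tau_t(z)=t-t'$, where $t'<t$ is the last round with $p_{t'}\le z$, or $t'=0$ if there is none. Induction on $t$ gives
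\begin{equation}\label{eq:age}
D_t(p)=\int_p^\infty a(\tau_t(z))\,d(-Q)(z).
\end{equation}

\begin{definition}[\cite{PS}]
A price $p$ is an \emph{admission price} if, for some $\Delta$, every $\Delta$ consecutive rounds include one with $p_t\le p$. The \emph{minimum admission price} $p_{map}(\delta)$ is the infimum of the admission prices.
\end{definition}

\begin{theorem}[from Theorem 2 and Lemma 9 in \cite{PS}]\label{thm:PS}
\begin{enumerate}
\item All prices lie in $[p_{ser},p_{mon}]$.
\item For $\delta$ above an explicit threshold, $p_{map}(\delta)\le p_{ser}^{(\delta)}$, where $p_{ser}^{(\delta)}$ solves $Q(p)=Q(p_{ser})-(1-\delta)s$.
\item A bid $p^\star>p_{ser}$ is an admission price whenever
\[
\lambda>\Lambda(p^\star):=\frac{s}{Q(p_{ser})-Q(p^\star)} .
\]
\end{enumerate}
\end{theorem}

The next definition gives the strongest possible guarantees of the same form as Items 2 and 3.

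\begin{definition}
The \emph{safe price} is $p_{safe}(\delta)=\sup_{\delta\le\delta'<1}p_{map}(\delta')$. The \emph{true threshold} $\lambda^\star(p^\star)$ is the infimum of all $l\ge1$ such that $p^\star$ is an admission price whenever $\lambda>l$.
\end{definition}

The safe price is the least non-increasing upper bound on $p_{map}$. It is the relevant price for a user who knows only a lower bound on the patience of the others. The true threshold satisfies $1\le\lambda^\star(p^\star)\le\Lambda(p^\star)$.

\paragraph*{Staircases.} Our examples consist of \emph{levels} $j=0,\dots,J$. Level $j$ is a pair $(y_j,m_j)$, meaning that a mass $m_j>0$ arrives in each round with bid $v_j=1/y_j$. We require $y_0=m_0=1$ and $y_0<\dots<y_J$. Ignoring the block size, the demand and the revenue at level $j$ are
\[
B_j(t)=\sum_{i\le j}m_i\,a(\tau_t(v_i)),\qquad r_j(t)=B_j(t)/y_j .
\]
Level $0$ always earns $1$. Choosing level $j$ resets the ages of levels $0,\dots,j$. To obtain a valid demand function, we spread almost all of $m_j$ over a short \emph{ramp} $[v_j,(1+\zeta)v_j]$. Lemma~\ref{lem:stairs} in the appendix justifies calculating with levels.

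\begin{example}\label{ex:small}
Take the levels $(1,1)$, $(32,20)$, $(62,16)$, block size $s=63$, and a small $\zeta$.
\begin{description}
\item[($\delta=0.6$)] When level 1 has age 1, it earns $21/32$, and level 2 earns at most $(21+16\lambda)/62=61/62$. So level 0 is chosen. When level 1 has age 2, it earns $33/32$, while the block size limits level 2 to about $63/62$. So level 1 is chosen. These two rounds alternate forever, and $p_{map}=1/32$.
\item[($\delta=0.5$)] Level 1 now earns only $31/32$ at age 2, and $36/32$ at age 3. Until level 2 is reached, level 1 is chosen in every third round. If this lasts until round 8, then level 1 has age 2, and the demand at level 2 is $31+16a(8)>62$. So level 2 is reached by round 8, and $p_{map}\le(1+\zeta)/62$.
\end{description}
With more patience the middle bids are served sooner. They are then no longer in the mempool to help make the lowest price profitable.
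\end{example}

\section{Upper Bounds on the Cost of Patience}\label{sec:upper}
In this section we find the largest possible size of the effect in Example~\ref{ex:small}.

\begin{theorem}\label{thm:ratio}
For all $0<\delta<\delta'<1$,
\[
\sup_{Q,s}\ \frac{p_{map}(\delta')}{p_{map}(\delta)}=\frac{\delta'(1-\delta)}{\delta'-\delta}.
\]
The supremum is the same over piecewise linear demand functions.
\end{theorem}

\noindent\emph{Proof Idea.} If a price $p$ is charged at patience $\delta$, there is enough daily demand between $p$ and any higher price $p'$ to justify the cut. If prices never fall below $p'$ at patience $\delta'$, this demand accumulates and still attracts no leader. Comparing the two conditions gives the upper bound. For tightness, we build a cycle that clears all bids above $p'$ just before the only round in which $p$ could compete. The full proof is in Appendix~\ref{app:ratio}.

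\medskip
For instance, moving from $\delta=0.5$ to $\delta'=0.6$ can nearly triple the price, and can do no worse. The theorem also shows that a rise by a factor $K$ requires $\delta'-\delta\le(1-\delta)/K$. Large rises therefore occur only over short intervals of $\delta$. The next section shows how much can happen within such an interval.

\section{Lower Bounds on Computing Admission Prices}\label{sec:lower}

\subsection{An illustrative gate}
We begin with an informal picture. Let $\delta$ be so close to $1$ that $a(t)\approx t$, and let each level be much heavier than all earlier ones. The revenue of level $j$ is then about its age divided by $z_j=y_j/m_j$.

With $z_1=4.02$, level 1 is chosen in every fifth round and earns about $1.24$. Now add a level 2. If $z_2=8.98$, it becomes profitable in round 9 and is chosen at once, earning barely more than $1$. If $z_2=9.98$, it becomes profitable in round 10 but loses that round to level 1. It is chosen one round \emph{late}, and then earns about $1.10$.

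Lateness stores a bit. A late level earns enough to delay later levels, and its position in the price sequence recurs after every reset. A later level can thus read the bit by becoming profitable at that position.

\subsection{The admission price can evaluate any circuit}
Our circuits use AND gates, NOT gates and the constant $1$.

\begin{theorem}\label{thm:circuit}
Given a circuit $C$ with $n\ge0$ inputs and an integer $K\ge3$ in binary, one can compute in polynomial time a demand function $Q$ with $O(n^2+|C|)$ linear pieces, a block size $s$, and integers $X,S\ge2$ with the following properties. For $x\in\{0,1\}^n$ let
\begin{equation}\label{eq:deltax}
u(x)=\frac12+\sum_{i=1}^nx_iS^{n-i},\qquad
\underline\delta=1-\frac1{X^2},\qquad
\delta_x=\underline\delta+\frac{u(x)}{X^3}.
\end{equation}
Then $\delta_x<1$, and:
\begin{enumerate}
\item If $C(x)=1$, then $p_{map}(\delta_x)\le(1+3/K)\,p_{ser}$.
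\item If $C(x)=0$, then $p_{map}(\delta_x)\ge K p_{ser}$.
\item If $C(x)=1$ for all $x$, then $p_{safe}(\underline\delta)\le(1+3/K)\,p_{ser}$.
\end{enumerate}
For $n=0$, the construction can be carried out in NC.
\end{theorem}

\noindent\emph{Proof Idea.} Gates work as described above. To read a digit of $\delta$, we tune a level so that its lateness depends on the second-order term of $a(t)$. The digits already read shift the ages of lighter levels, and these shifts supply the number to compare against. A last level, with a much lower bid, is admitted exactly when the output level is late. The full proof is in Appendices~\ref{app:machine} and~\ref{app:circuit}.

\begin{corollary}\label{cor:phases}
For all $n\ge1$ and $K\ge3$, there are a demand function with $O(n^2)$ linear pieces, a block size, and $2^n$ increasing patience levels at which $p_{map}$ is alternately at least $Kp_{ser}$ and at most $(1+3/K)p_{ser}$.
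\end{corollary}
\begin{proof}
Take $C(x)=x_n$. The numbers $\delta_x$ increase in the lexicographic order of $x$. \qed
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\xi\in(0,1)$, and let $\ell$ be the length of the input $(Q,s,\delta)$.
\begin{enumerate}
\item Approximating $p_{map}(\delta)$ within a factor $2^{\ell^{1-\xi}}$ is P-hard under NC reductions.
\item Approximating $p_{safe}(\delta)$ within a factor $2^{\ell^{1-\xi}}$ is NP-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:circuit}. \qed
\end{proof}

For impatient and for fully patient users, the minimum admission price is $p_{mon}$ and $p_{ser}$ respectively. Both are found by maximizing over the linear pieces separately, which is a fast parallel computation. Unless $\mathrm{NC}=\mathrm P$, no expression that can be evaluated in NC even approximates the price for general $\delta$. The factor in the corollary is close to the largest possible, since $p_{mon}$ itself is always within a factor $p_{mon}/p_{ser}=2^{O(\ell)}$.

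\subsection{The patience threshold}
With a different last level, the same construction applies to Item 3 of Theorem~\ref{thm:PS}.

\begin{theorem}\label{thm:threshold}
Fix $\xi\in(0,1/2)$. Given a piecewise linear $Q$, a block size $s$ and a bid $p^\star>p_{ser}$ with $\Lambda(p^\star)>1$, it is NP-hard to distinguish
\[
\lambda^\star(p^\star)\ge\Lambda(p^\star)^{1-\xi}
\qquad\text{from}\qquad
\lambda^\star(p^\star)\le\Lambda(p^\star)^{\xi}.
\]
\end{theorem}

\noindent\emph{Proof Idea.} We put a light level just below the output level. If the output level is on time, its block has spare room, and a slightly lower price pays off. If it is late, its block is almost full, and the light level is never served. The full proof is in Appendix~\ref{app:threshold}.

\medskip
Consider any replacement for $\Lambda$ that is valid on all instances and computable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, there are instances on which it is still at least $\Lambda^{1-\xi}$, although the true threshold is at most $\Lambda^\xi$.

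\section{Conclusion and Future Work}
The minimum admission price has a simple formula at both extremes of patience. In between, it can rise with $\delta$, by a worst-case factor that Theorem~\ref{thm:ratio} determines exactly. Near $\delta=1$ it can follow any finite pattern of high and low values. The threshold of Penna and Schneider can be far from the truth, but no efficiently computable threshold does substantially better in the worst case unless $\mathrm P=\mathrm{NP}$.

Three questions remain. Our hard instances have exponentially large price ranges and lifetimes; what is the complexity when these are polynomially bounded? At a single given $\delta$ we prove only P-hardness; can $p_{map}(\delta)$ be computed in polynomial time? Finally, our revenue curves $pQ(p)$ have many local maxima; does concavity make $p_{safe}$ and $\lambda^\star$ easy to approximate?

\appendix
\section{Postponed Proofs}
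Section~\ref{app:basic} collects three general lemmas, and Section~\ref{app:ratio} proves Theorem~\ref{thm:ratio}. Section~\ref{app:machine} builds the circuit simulation, which the last two sections apply.

\subsection{Basic Lemmas}\label{app:basic}

\begin{lemma}\label{lem:once}
A price $p$ is an admission price if and only if $p_t\le p$ for some $t$. Hence $p_{map}=\inf_tp_t$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, let $T$ be the first round with $p_T\le p$. We show that if $p_{t_0}\le p_T$, then one of the next $T$ prices is also at most $p_T$.

Suppose not. By induction on $i=1,\dots,T$, Equation~\eqref{eq:age} gives $D_{t_0+i}=D_i$ on $[p_T,\infty)$. It follows that $p_{t_0+i}=p_i$, since each is the highest revenue maximizer on this half-line. For $i=T$ this is a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:excl}
If $p_{ser}\le p<p'\le p_{map}(\delta)$, then $Q(p')+\lambda\,(Q(p)-Q(p'))\le R/p$.
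\end{lemma}
\begin{proof}
We first show that $\liminf_t\REV_t=R$. Note that $R\le\REV_t\le R+p_tZ_{t-1}(p_t)$. Whenever $p_t\ge p_{t-1}$, the last term is zero. If this happens only finitely often, the prices converge, and $Z_{t-1}(p_t)\le\lambda(Q(p_t)-Q(p_{t-1}))\to0$.

By Lemma~\ref{lem:once}, no price below $p'$ is charged. So~\eqref{eq:age} gives $D_t(p)\ge Q(p')+a(t)(Q(p)-Q(p'))$. Along rounds with $\REV_t\to R$, we obtain
\[
p\cdot\min\bigl(s,\;Q(p')+\lambda(Q(p)-Q(p'))\bigr)\le R .
\]
If $p>p_{ser}$, then $ps>R$ and the claim follows. The case $p=p_{ser}$ follows by continuity. \qed
\end{proof}

Taking $p=p_{ser}$ and $p'=p^\star$ recovers Item 3 of Theorem~\ref{thm:PS}, which is the only item our proofs use.

We now define the demand function of a staircase. Spread $m_0$ uniformly over the ramp $[1,1+\zeta]$. For $j\ge1$, spread $(1-\zeta)m_j$ uniformly over the ramp $[v_j,(1+\zeta)v_j]$, and $\zeta m_j$ uniformly over the \emph{plateau} $[(1+\zeta)v_j,v_{j-1}]$. Finally, spread an additional mass $\zeta m_J$ uniformly over the plateau $[0,v_J]$. The result is a valid demand function with $2J+2$ linear pieces.

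\begin{lemma}\label{lem:stairs}
Let $\bar m=\sum_jm_j$, and let $d$ be the smallest gap between the numbers $0,v_J,\dots,v_0$. Suppose that
\begin{equation}\label{eq:zeta}
\lambda\le\bar\lambda,\qquad 0<\zeta\le\frac{d\cdot\min_jm_j}{4\bar\lambda\bar m},
\end{equation}
and that all prices before round $t$ belong to $\{v_0,\dots,v_J\}$. Then $p_t$ lies on a ramp. The best revenue on ramp $j$ lies between
\[
\min(s,B_j(t))/y_j\qquad\text{and}\qquad\min((1+\zeta)s,B_j(t))/y_j .
\]
If $B_j(t)\le s$, it equals $r_j(t)$ and is attained only at $v_j$.
\end{lemma}
\begin{proof}
By~\eqref{eq:age}, $D_t$ is linear on each piece and $D_t(v_j)=B_j(t)$. On ramp $j$, the derivative of $pD_t(p)$ is at most $\bar\lambda\bar m-(1-\zeta)m_j/\zeta<0$. A plateau has length at least $3d/4$, so on it the derivative is at least $1-4\bar\lambda\zeta\bar m/(3d)>0$. Hence $p\min(s,D_t(p))$ increases strictly on plateaus, and $pD_t(p)$ decreases strictly on ramps. All claims follow. \qed
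\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}
Let $\lambda'$ and $a'$ refer to $\delta'$, and put $\alpha=(\lambda'-\lambda)/(\lambda'-1)\in(0,1)$. The claimed supremum equals $1/\alpha$.

\subsubsection{Upper bound.}
Let $p'=p_{map}(\delta')$, and let $p=p_t<p'$ be a price charged at patience $\delta$. By Lemma~\ref{lem:once}, it suffices to show that $p\ge\alpha p'$.

By~\eqref{eq:age}, $\lambda Q(p)\ge D_t(p)\ge R/p$. Since $\REV_t\le ps<p's$, the optimality of $p$ gives $D_t(p')\le\REV_t/p'$. Therefore
\[
\lambda(Q(p)-Q(p'))\ge D_t(p)-D_t(p')\ge R\,(1/p-1/p').
\]
Lemma~\ref{lem:excl} at patience $\delta'$ now yields
\[
\frac Rp\ \ge\ Q(p)+(\lambda'-1)(Q(p)-Q(p'))\ \ge\ \frac R{\lambda p}\Bigl(1+(\lambda'-1)\bigl(1-\tfrac p{p'}\bigr)\Bigr).
\]
This rearranges to $p\ge\alpha p'$.

\subsubsection{The tight instances.}
Fix $\beta\in(\alpha,1)$. Then $\beta+\lambda'(1-\beta)<\lambda$, so a number $\omega$ slightly above $(1-\beta)/\lambda$ satisfies
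\begin{equation}\label{eq:omega}
\beta+\lambda\omega>1>\beta/\lambda+\lambda'\omega .
\end{equation}
Starting from $\beta$, iterate the map $z\mapsto\max(0,(\lambda'z-\lambda)/(\lambda'-1))$. Each step either reaches $0$ or subtracts at least $(\lambda-1)/(\lambda'-1)$. List the iterates as $0=\beta_0<\dots<\beta_k=\beta$, and set $\beta_{k+1}=1$. For $1\le i\le k$, define
\[
f_i(w)=\bigl(\beta_{i-1}+w(\beta_i-\beta_{i-1})\bigr)/\lambda .
\]
By construction, $f_1(\lambda')\le1$, and $f_i(\lambda')=1$ for $i\ge2$. Moreover $f_i(\lambda')/\beta_i>1/\beta_{i+1}$. This is immediate for $i\ge2$. For $i=1$ it says that $\lambda'\beta_2>\lambda$, which holds because $\beta_2$ either equals $1$ or is mapped to $\beta_1>0$.

We can thus choose $\sigma$, and then an integer $h\ge2$, such that
\begin{equation}\label{eq:sigma}
1<\sigma<\frac{1+\delta'}{1+\delta},\qquad \frac{f_i(a'(h))}{\beta_i}>\frac{\sigma}{\beta_{i+1}}\quad(1\le i\le k).
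\end{equation}
Pick $1=\rho_0>\dots>\rho_{h-1}>1/(1+\delta)$, and note that $1/(1+\delta)>1/\lambda$. For a large $W$, take $s=\sigma W^h$ and the following levels:
\begin{itemize}
\item \emph{upper} levels $(W^j,\ \rho_jW^j)$ for $0\le j<h$;
\item \emph{middle} levels $(\beta_iW^h,\ (\beta_i-\beta_{i-1})W^h/\lambda)$ for $1\le i\le k$;
\item the \emph{bottom} level $(W^h,\ \omega W^h)$.
\end{itemize}
Choose $\zeta$ by~\eqref{eq:zeta} with $\bar\lambda=\lambda'$. Below, $o(1)$ refers to $W\to\infty$; in particular $\zeta=o(1)$. An upper or middle level of age $1$ earns at most $1$.

\paragraph{Patience $\delta'$.}
We show that the leaders cycle through the upper and middle levels in order. At the start of a cycle, all these levels have age $1$.

Consider round $j+1$ of a cycle, where $0\le j<h$. The levels before upper level $j$ have age $1$. An upper level $l\ge j$ earns $\rho_la'(j+1)+o(1)$, and a middle level earns at most $a'(j+1)/\lambda+o(1)$. If $j=0$, the bottom level earns at most $\beta/\lambda+\lambda'\omega+o(1)<1$. If $j\ge1$, it earns at most $(1+\zeta)\sigma<\rho_j(1+\delta')$. In both cases upper level $j$ wins.

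In round $h+i$, the demand at middle level $i$ is $(f_i(a'(h+i))+o(1))W^h<s$. By~\eqref{eq:sigma}, its revenue exceeds $(1+\zeta)\sigma/\beta_{i+1}$. This is more than $1$, and it bounds the revenue of every later level. The earlier levels have age $1$, so middle level $i$ wins. After round $h+k$ a new cycle begins. Hence $p_{map}(\delta')=1/(\beta W^h)$.

\paragraph{Patience $\delta$.}
By~\eqref{eq:omega}, there is $t^*\equiv1\pmod h$, independent of $W$, with $a(t^*)(\beta/\lambda+\omega)>1$. Suppose the bottom ramp is not used before round $t^*$. Through round $t^*$, the middle levels earn at most $a(t^*)/\lambda+o(1)<1$. The upper levels then cycle with period $h$, by the same comparison as before and because $\rho_j(1+\delta)>1$. So they earn at most $1$ in round $t^*$, while the bottom ramp earns at least $\min(\sigma,a(t^*)(\beta/\lambda+\omega))>1$.

The bottom ramp is therefore used, and $p_{map}(\delta)\le(1+\zeta)/W^h$. The ratio of the two prices is at least $1/((1+\zeta)\beta)$. Letting $W\to\infty$ and $\beta\to\alpha$ finishes the proof. \qed

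\subsection{Simulating a Circuit}\label{app:machine}

\subsubsection{Overview.}
We translate $C$ into instructions $1,\dots,N$. Instruction $j$ produces a bit $b_j$ and has an integer \emph{due time} $\theta_j$, which does not depend on the bits. We then define a level $j$ that is first chosen in round $\theta_j+b_j$.

\subsubsection{The program.}
Let $L=n+4$. Instruction $1$ has $b_1=1$ and $\theta_1=L$. Each instruction $j\ge2$ has one of three types:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
type & bit $b_j$ & due time $\theta_j$\\
\midrule
NOT & $1-b_{j-1}$ & $\theta_{j-1}+L+1$\\
AND$(i)$, $1\le i<j$ & $b_{j-1}b_i$ & $\theta_{j-1}+\theta_i+2$\\
TEST$(k)$, $1\le k\le n$ & $1$ iff $u(x)<\sum_{i=1}^kb_{c_i}S^{n-i}$ & $\theta_{c_1}+\dots+\theta_{c_k}+L-1$\\
\bottomrule
\end{tabular}
\end{center}
In a test, $c_i=j-1-5(i-1)$ for $1\le i\le k$, and we put $c_{k+1}=0$.

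The block LOAD$(i)$, placed after instruction $c$, consists of AND$(c)$, NOT, AND$(c)$, NOT, AND$(i)$. Its bits are $b_c$, $1-b_c$, $0$, $1$, $b_i$. We use TEST$(k)$ only directly after $k$ such blocks. Thus $c_k<\dots<c_1$ are the ends of these blocks, and
\begin{equation}\label{eq:double}
\theta_{c_i+1}=2\theta_{c_i}+2\qquad(2\le i\le k).
\end{equation}

The program first reads the input. For $k=1,\dots,n$, it loads $b_1=1$, then loads the bits holding $x_{k-1},\dots,x_1$ in this order, and then executes TEST$(k)$ and NOT. The difference examined by the test is
\[
u(x)-\sum_{i\le k}b_{c_i}S^{n-i}=(x_k-1)S^{n-k}+\sum_{i>k}x_iS^{n-i}+\tfrac12 .
\]
For any integer $S\ge2$, it is positive exactly when $x_k=1$. So the NOT produces $x_k$.

Next, each gate of $C$ is evaluated by a LOAD followed by an AND or a NOT. Finally the program loads the output and ends with AND$(1)$. Thus $N=O(n^2+|C|)$ and $b_N=C(x)$. If the tests return arbitrary bits, $b_N$ is still the value of $C$ on some input.

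The due times increase, and $\theta_j\le(n+3)\theta_{j-1}$. So they have polynomially many bits.

\subsubsection{The levels.}
Put
\[
H=\theta_N+2,\qquad \gamma=\frac1{100H},\qquad G=400H^2,\qquad S=G^5,
\]
and let $X\ge G^2S^n$ be an integer, to be fixed later. Since $0<u(x)\le S^n$, the lifetime at $\delta_x$ satisfies
\begin{equation}\label{eq:lambdax}
X^2<\lambda\le X^2(1+2S^n/X)\le2X^2 .
\end{equation}
Write $M_j=m_1+\dots+m_j$, with $M_0=0$. The masses are $m_1=G$ and, for $j\ge2$,
\[
m_j=\begin{cases}
X^3M_{j-1}\big/\bigl(S^{n-1}\binom{\theta_j}2\bigr)&\text{if $j$ is a test,}\\[2pt]
X^2M_{N-1}&\text{if } j=N,\\[2pt]
(G-1)M_{j-1}&\text{otherwise.}
\end{cases}
\]
In every case $m_j\ge(G-1)M_{j-1}$. Together with $m_1=G$, this gives
\begin{equation}\label{eq:sep}
H(1+M_{j-1})\le\gamma m_j\qquad(1\le j\le N).
\end{equation}
We set $y_j=m_jz_j$. Here $z_1=L+2\gamma$, and $z_j=\theta_j-2\gamma$ for NOT and AND instructions. For a test,
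\[
z_j=\theta_j-\binom{\theta_j}2X^{-2}+\frac{\bar B_j}{m_j},\qquad
\bar B_j=1+\sum_{i=1}^k(M_{c_i}-M_{c_{i+1}})\Bigl(\theta_j-\sum_{l\le i}\theta_{c_l}\Bigr).
\]
By~\eqref{eq:sep}, $0\le\bar B_j\le\gamma m_j$. Since also $H^2X^{-2}\le\gamma$, we have $|z_j-\theta_j|\le2\gamma$ for all $j$. In particular the $y_j$ increase.

\subsubsection{Correctness.}
Let \emph{market $j$} be the process on levels $0,\dots,j$ that chooses in each round the level with the largest $r_i(t)$, breaking ties toward the smallest index. A round is \emph{idle} if level $0$ is chosen, in which case the revenue is $1$. Let $T_j$ be the first round in which market $j$ chooses level $j$. Two facts follow from the definitions.
\begin{description}
\item[(F1)] Before round $T_j$, market $j$ makes the same choices as market $j-1$.
\item[(F2)] In market $j$, a round $t>T_j$ has the same ages and the same choice as round $t-T_j$.
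\end{description}

\begin{lemma}\label{lem:machine}
Let $\lambda\ge100H^4$. Then $T_j=\theta_j+b_j$ with $b_j\in\{0,1\}$ for all $1\le j\le N$. These bits obey instruction $1$ and all NOT and AND instructions. If $\delta=\delta_x$, they also obey all tests.
\end{lemma}
\begin{proof}
Let $\epsilon=1-\delta$. The Bonferroni inequalities for $(1-\epsilon)^t$ give
\begin{equation}\label{eq:taylor}
0\le a(t)-t+\tbinom t2\epsilon\le\tbinom t3\epsilon^2 .
\end{equation}
In particular, $0\le t-a(t)\le H^2\epsilon\le\gamma$ for $t\le H$. By~\eqref{eq:sep}, market $j$ therefore has $|B_j(t)/m_j-t|\le\gamma$ for $t\le\min(H,T_j)$. So, as long as level $j$ has not been chosen,
\begin{align}
&r_j(t)<1\ \text{ for }t<\theta_j,\qquad r_j(\theta_j+1)\ge1+\tfrac{1-3\gamma}H\ge1+50\gamma,\label{eq:late}\\
&1+\gamma/z_j\le r_j(\theta_j)\le1+\gamma\qquad\text{if $j$ is a NOT or an AND.}\label{eq:ontime}
\end{align}

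We use induction on $j$, and also prove that $T_j\ge T_{j-1}+3$ for $j\ge2$. For $j=1$, we have $r_1(L)\le(L+\gamma)/(L+2\gamma)<1$, so $T_1=L+1$.

Let $j\ge2$. By (F1), (F2) and the induction hypothesis, market $j-1$ has the following properties. Rounds $1,\dots,L$ are idle. For each $1\le i<j$, level $i$ is chosen in round $T_i$, and rounds $T_i+1$ and $T_i+2$ are idle. By~\eqref{eq:late}, level $j$ is not chosen before round $\theta_j$.

\smallskip\noindent\emph{NOT and AND.}
Put $g=\theta_j-T_{j-1}\ge L$. In market $j-1$, rounds $\theta_j$ and $\theta_j+1$ repeat rounds $g$ and $g+1$. If round $g$ is idle, level $j$ wins round $\theta_j$ by~\eqref{eq:ontime}, so $b_j=0$. If $g=T_i$ for some $i$ with $b_i=1$, then level $i$ earns at least $1+50\gamma$ and beats level $j$. The next round is idle in market $j-1$, so $b_j=1$.

For NOT, $g=T_1-b_{j-1}$. This is $T_1$ if $b_{j-1}=0$, and it is the idle round $L$ otherwise. Hence $b_j=1-b_{j-1}$.

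For AND$(i)$, $g=T_i+2-b_i-b_{j-1}$. This is $T_i$ if both bits are $1$, and it is one of the idle rounds $T_i+1$, $T_i+2$ otherwise. Hence $b_j=b_{j-1}b_i$.

\smallskip\noindent\emph{Tests: the ages.}
Put $t_0=\theta_j$ and $t_i=t_{i-1}-T_{c_i}$. Then $t_k=L-1-\sum_ib_{c_i}$ lies in $[3,L-1]$. We claim that
\begin{equation}\label{eq:nest}
t_i+1<T_{c_{i+1}+1}\qquad(1\le i\le k).
\end{equation}
For $i=k$, this is $t_k+1<T_1$. If it holds for some $i\ge2$, then $t_i+1<T_{c_i}$, and~\eqref{eq:double} gives
\[
t_{i-1}+1<2T_{c_i}\le\theta_{c_i+1}\le T_{c_i+1}.
\]
This proves~\eqref{eq:nest} by downward induction.

By (F2), round $t_{i-1}$ of market $c_i$ repeats its round $t_i$. By (F1) and~\eqref{eq:nest}, market $c_i$ agrees with market $c_{i+1}$ through round $t_i+1$. Apply this for $i=1,\dots,k$, starting at market $c_1=j-1$ and ending at market $0$. It shows that rounds $\theta_j$ and $\theta_j+1$ are idle in market $j-1$. It also shows that, in round $\theta_j$, each level $l$ with $c_{i+1}<l\le c_i$ has age $t_i$. By~\eqref{eq:late}, $T_j\in\{\theta_j,\theta_j+1\}$, and $T_j-T_{j-1}\ge t_1\ge3$. Moreover, $b_j=0$ exactly when $r_j(\theta_j)>1$.

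\smallskip\noindent\emph{Tests: the comparison.}
Let $\delta=\delta_x$, so that $\epsilon=X^{-2}-u(x)X^{-3}$. Put
\[
\mu=M_{j-1}/S^{n-1}=m_j\tbinom{\theta_j}2X^{-3}.
\]
Each LOAD multiplies the cumulative mass by $G^5=S$, so $M_{c_i}=\mu S^{n-i}$. By the definition of $z_j$,
\[
y_j\bigl(r_j(\theta_j)-1\bigr)=m_j\Bigl(a(\theta_j)-\theta_j+\tbinom{\theta_j}2X^{-2}\Bigr)+\bigl(B_{j-1}(\theta_j)-\bar B_j\bigr).
\]
By~\eqref{eq:taylor}, the first term is within $\mu H/X$ of $\mu\,u(x)$. For the second term, the ages found above give
\[
B_{j-1}(\theta_j)=1+\sum_{i=1}^k(M_{c_i}-M_{c_{i+1}})\,a(t_i).
\]
Replacing each $a(t_i)$ by $t_i$ changes this by at most $M_{j-1}H^2X^{-2}\le\mu H^2/X$. After this replacement, the second term equals
\[
-\sum_{i=1}^k(M_{c_i}-M_{c_{i+1}})\sum_{l\le i}b_{c_l}=-\sum_{l=1}^kb_{c_l}M_{c_l}=-\mu\sum_{l=1}^kb_{c_l}S^{n-l}.
\]
Thus $y_j(r_j(\theta_j)-1)/\mu$ is within $(H+H^2)/X<1/2$ of $u(x)-\sum_lb_{c_l}S^{n-l}$. The latter is an odd multiple of $1/2$, so the two have the same sign. The test is obeyed. \qed
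\end{proof}

\subsubsection{Reading the output.}
Assume $\lambda\ge100H^4$, which holds for all $\delta\ge\underline\delta$. Market $N$ has period $T_N$. Write $r(t)\ge1$ for its revenue in round $t$. The last instruction is AND$(1)$, so $\theta_N-T_{N-1}=L+2-b_N$. The period therefore ends as follows:
\begin{equation}\label{eq:end}
\begin{array}{c|c@{\qquad}c@{\qquad}c}
 &\ \text{round }\theta_N-1&\text{round }\theta_N&\text{round }\theta_N+1\\\hline
b_N=1\ &\text{idle}&\text{level }1&\text{level }N\\
b_N=0\ &\text{level }1&\text{level }N&\text{(next period)}
\end{array}
\end{equation}
In both rows, level $1$ earns at least $1+50\gamma$.

Let $\kappa=H^2/X^2\le\gamma$. Since $m_N=X^2M_{N-1}$, for $1\le t\le T_N$ we have
\begin{equation}\label{eq:BN}
B_N(t)\le m_N(t+\kappa),\qquad\text{and}\qquad B_N(t)\ge m_N(t-\kappa)\ \text{ if }\delta\ge\underline\delta .
\end{equation}

Now add a last level $(y_*,m_*)$ with $y_*>y_N$, and take a block size $s\ge m_N(\theta_N+1+\kappa)$. Form the demand function of this staircase, and assume~\eqref{eq:zeta}. By Lemma~\ref{lem:stairs}, the prices follow market $N$ until the last ramp is used. Meanwhile, the pending mass of the last level increases to $\lambda m_*$. With Lemma~\ref{lem:once}, this gives two criteria.
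\begin{description}
\item[(In)] If $\min(s,\,B_N(t)+\lambda m_*)>y_*r(t)$ for some $t\le T_N$, then the last ramp is used, and $(1+\zeta)/y_*$ is an admission price.
\item[(Out)] If $\min((1+\zeta)s,\,B_N(t)+\lambda m_*)<y_*r(t)$ for all $t\le T_N$, then it is never used, and $p_{map}=1/y_N$.
\end{description}
In both applications below, $B_N(1)+m_*<y_*$. So round $1$ is idle, $R=1$ and $p_{ser}=1/s$.

\subsection{Proofs of Theorem~\ref{thm:circuit} and Corollary~\ref{cor:hard}}\label{app:circuit}

\subsubsection{Proof of Theorem~\ref{thm:circuit}.}
Increasing $K$ only strengthens the claims, so assume $K\ge300H$. Take $X=8KG^2S^n$ and
\[
y_*=Ky_N,\qquad m_*=\frac{y_*-m_N(\theta_N-3/2)}{X^2},\qquad s=(K+2)y_N,\qquad\bar\lambda=4X^2 .
\]
Let $\zeta$ be the minimum of $1/(2K)$ and the bound in~\eqref{eq:zeta}. Then $y_*/2\le X^2m_*\le y_*$, and
\[
(1+\zeta)/y_*\le(1+3/K)\,p_{ser},\qquad 1/y_N\ge Kp_{ser}.
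\]

\paragraph{Item 1.}
Suppose that $X^2\le\lambda\le\bar\lambda$ and $b_N=1$. By~\eqref{eq:end}, round $t=\theta_N-1$ has $r(t)=1$. By~\eqref{eq:BN},
\[
B_N(t)+\lambda m_*\ge y_*+m_N(1/2-\kappa)>y_* .
\]
Since also $s>y_*$, criterion (In) applies. By Lemma~\ref{lem:machine} and~\eqref{eq:lambdax}, this covers every $\delta_x$ with $C(x)=1$.

\paragraph{Item 2.}
Let $\delta=\delta_x$ with $C(x)=0$, so that $b_N=0$ and $T_N=\theta_N$. We have $2y_*S^n/X\le m_N/4$, because $y_*\le KHm_N$. So~\eqref{eq:lambdax} and~\eqref{eq:BN} give
\[
B_N(t)+\lambda m_*\le y_*+m_N(t-\theta_N+7/4+\kappa)<y_*+m_N(t-\theta_N+2).
\]
For $t\le\theta_N-2$, the right side is at most $y_*\le y_*r(t)$. In the two remaining rounds it is at most $y_*+2m_N$. In those rounds, \eqref{eq:end} and~\eqref{eq:ontime} give
\[
y_*r(t)\ge y_*(1+\gamma/z_N)=y_*+K\gamma m_N\ge y_*+3m_N .
\]
Hence criterion (Out) applies.

\paragraph{Item 3.}
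If $C$ is identically $1$, then $b_N=1$ whatever the tests return. So the argument for Item 1 covers all $\lambda\in[X^2,\bar\lambda]$. For $\lambda>\bar\lambda$, put $p=1/y_*$ and $p'=(1+\zeta)/y_*$. Then
\[
\lambda(Q(p)-Q(p'))=\lambda(1-\zeta)m_*>y_*=R/p,
\]
and Lemma~\ref{lem:excl} gives $p_{map}<p'$.

\paragraph{Complexity.}
Each ratio $M_j/M_{j-1}$ is a rational with $O(\log X)$ bits. So all numbers have $O(N\log X)$ bits, and they can be computed in polynomial time.

If $n=0$, there are no tests. The due times then solve a triangular linear system with unit diagonal, which is done in NC by matrix powering. Also $M_j=G^j$ for $1\le j<N$. All other numbers are obtained from these by a bounded number of stages of arithmetic, sums and minima. So the construction is in NC. \qed

\subsubsection{Proof of Corollary~\ref{cor:hard}.}
The instance has length $\ell\le\pi(|C|)\log_2K$ for a fixed polynomial $\pi$ with positive integer coefficients. Choose $\log_2K=(4\pi(|C|))^{\lceil1/\xi\rceil}$. Then $2^{\ell^{1-\xi}}\le K^{1/4}$. The high and low cases of Theorem~\ref{thm:circuit} differ by a factor of at least $K/2>\sqrt K$, so such an approximation separates them.

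For Item 1, take $n=0$. Then $p_{map}(\delta_x)$ reveals the value of $C$, and the circuit value problem is P-complete~\cite{Lad}.

For Item 2, let $C$ be the negation of a given formula. If the formula is satisfiable, then $p_{safe}(\underline\delta)\ge Kp_{ser}$ by Item 2 of the theorem. Otherwise $p_{safe}(\underline\delta)\le2p_{ser}$ by Item 3. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
We reduce from satisfiability of a circuit $C$. Use the construction of Section~\ref{app:machine} with $X=(G^2S^n)^{\lceil1/\xi\rceil}$ and
\[
y_*=(1+\kappa)y_N,\qquad m_*=\frac{\gamma m_N}{X^2},\qquad s=m_N(\theta_N+1+\kappa),\qquad\bar\lambda=200H^2X^2 .
\]
Let $\zeta$ be the minimum of $\kappa/4$ and the bound in~\eqref{eq:zeta}. The bid is $p^\star=(1+\zeta)/y_*<1/y_N$. For fixed $\xi$, all of this is computable in polynomial time.

Since $\kappa H<1$, we have $y_*<s$, that is, $p_{ser}<1/y_*$. So $Q(p_{ser})-Q(p^\star)$ lies between $(1-\zeta)m_*$ and $m_*$. Together with $4m_N\le s\le Hm_N$, this gives
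\begin{equation}\label{eq:Lambda}
X^2\le\Lambda(p^\star)\le200H^2X^2=\bar\lambda .
\end{equation}

\paragraph{Satisfiable circuits.}
Let $\delta=\delta_x$ with $C(x)=1$, so that $b_N=1$. We verify criterion (Out). By~\eqref{eq:lambdax} and~\eqref{eq:BN}, $B_N(t)+\lambda m_*\le m_N(t+3\gamma)$.
\begin{itemize}
\item For $t<\theta_N$, this is less than $y_N<y_*r(t)$.
\item For $t=\theta_N$, it is at most $y_N+5\gamma m_N<(1+50\gamma)y_N<y_*r(t)$, by~\eqref{eq:end}.
\item For $t=\theta_N+1$, level $N$ is chosen, and $B_N(t)\ge s-2\kappa m_N\ge(1-\kappa/2)s$. Hence $y_*r(t)=(1+\kappa)B_N(t)>(1+\kappa/4)s\ge(1+\zeta)s$.
\end{itemize}
So $p^\star$ is not an admission price at $\delta_x$, and $\lambda^\star(p^\star)\ge X^2$.

\paragraph{Unsatisfiable circuits.}
Let $100H^4\le\lambda\le\bar\lambda$. By Lemma~\ref{lem:machine}, $b_N=0$ whatever the tests return. Level $N$ is therefore chosen in round $t=\theta_N$, and
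\[
y_*r(t)=(1+\kappa)B_N(t)<B_N(t)+\kappa Hm_N .
\]
On the other hand,
\[
s-B_N(t)\ge m_N>\kappa Hm_N,\qquad \lambda m_*\ge100H^4\gamma m_N/X^2=\kappa Hm_N .
\]
By criterion (In), $p^\star$ is an admission price. For $\lambda>\bar\lambda$, it is one by~\eqref{eq:Lambda} and Item 3 of Theorem~\ref{thm:PS}. Hence $\lambda^\star(p^\star)\le100H^4$.

\paragraph{The gap.}
By~\eqref{eq:Lambda}, $\Lambda(p^\star)^\xi\ge X^\xi\ge G^2$, which exceeds both $100H^4$ and $200H^2$. If $C$ is unsatisfiable, then $\lambda^\star(p^\star)\le\Lambda(p^\star)^\xi$. If $C$ is satisfiable, then
\[
\lambda^\star(p^\star)\ge X^2\ge\frac{\Lambda(p^\star)}{200H^2}\ge\Lambda(p^\star)^{1-\xi}.
\]
Distinguishing the two cases thus decides satisfiability. \qed

\end{document}
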